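# Order-optimal bounds for representations of semi-elementary imsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kashimura, Sei, Takemura and Tanaka proved that the representations of a semi-elementary imset $u_{\langle A,B|C\rangle}$ as a sum of elementary imsets are connected by two-by-two moves. They also found a representation that does not arise by recursive splitting. We determine, up to constant factors, how far these results can be strengthened quantitatively. For $m=|A|$ and $n=|B|$, the number of moves needed in the worst case lies between $\frac12mn(m+n-2)$ and $20mn(m+n)$, whereas the original procedure can use $\binom m2\binom n2$ moves. For $m=n\ge2$ we construct a representation that shares at most $4n-4$ of its $n^2$ terms with any representation obtained by splitting, and we show that no example can go below $2n$. We also prove that the common terms of two representations need never be touched, and deduce that connectivity extends from two sets to three.

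## 1. Introduction

Studený's imsets [10] turn conditional independence statements into integer vectors. Let $\delta_S$ be the unit vector indexed by a subset $S$ of a finite set, and write unions by juxtaposition. For disjoint sets $A,B,C$ with $A,B\neq\emptyset$, the *semi-elementary imset* is
$$u_{\langle A,B|C\rangle}=\delta_{ABC}+\delta_C-\delta_{AC}-\delta_{BC}.$$
It is *elementary* if $A$ and $B$ are singletons. The semi-graphoid rules correspond to the splitting identity
$$u_{\langle A_1A_2,B|C\rangle}=u_{\langle A_1,B|C\rangle}+u_{\langle A_2,B|A_1C\rangle}\tag{1}$$
and its counterpart for $B$.

A *representation* of $u_{\langle A,B|C\rangle}$ is a formal sum of elementary imsets, called its *terms*, whose value is $u_{\langle A,B|C\rangle}$. The representations form the *fiber* $\mathcal F_{\langle A,B|C\rangle}$. Those obtained by repeated splitting are called *$\sigma$-decomposable*. A *two-by-two move*, or simply a *move*, replaces one side of a relation
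$$u_{\langle a,b|\Gamma\rangle}+u_{\langle a',b|a\Gamma\rangle}=u_{\langle a',b|\Gamma\rangle}+u_{\langle a,b|a'\Gamma\rangle}$$
by the other side. Here too the roles of $A$ and $B$ may be exchanged.

Kashimura, Sei, Takemura and Tanaka [6] proved that moves connect the fiber. Their proof removes the "rifts" of a representation one by one. They state no bound on the number of moves, and we shall see that their procedure can use $\binom m2\binom n2$ of them, where $m=|A|$ and $n=|B|$.

Define the distance between two representations as the least number of moves joining them. Our main result gives the true order of the diameter.

**Theorem 1.** *For all $m,n\ge1$,*
$$\tfrac12\,mn(m+n-2)\ \le\ \operatorname{diam}\mathcal F_{\langle A,B|C\rangle}\ \le\ 20\,mn(m+n).$$

The lower bound is a count of inversions. The difficulty is to match it, because a shortest path may have to create and undo far more inversions than separate its endpoints (Proposition 2). We do not determine the best constant.

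The paper [6] also gives a $\sigma$-indecomposable representation with $m=n=3$. Theorem 2 improves this example, for $m=n$, to within a factor two of what is possible. Theorem 3 shows that connectivity survives when any set of terms is held fixed. This contrasts with the full configuration of elementary imsets, whose Markov basis needs moves of degree three and four already for four variables [5].

Our main tool is a description of representations by increasing and decreasing curves, which has close relatives in the literature. A representation induces a unique sink orientation of a planar grid, and such orientations are known to be acyclic [4]. Felsner, Gärtner and Tschirschnitz [3] showed that those satisfying the Holt–Klee condition come from red and blue pseudolines. More general coloured arrangements are related to grid orientations in [1]. In our model two curves of the same colour may cross any number of times, so the arrangements form a convex set.

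The strategy of simplifying small regions before large ones appears in Chang and Erickson's $O(k^{3/2})$ bound for untangling a plane curve with $k$ crossings [2]. That bound does not give Theorem 1. For $m=n$ our arrangements can have order $n^3$ crossings, and each red curve must meet each blue curve exactly once at all times.

Section 2 introduces the orders and arrangements that we use. Section 3 states the remaining results and outlines the proof of Theorem 1. Section 4 contains the examples, and Section 5 the longer proofs.

## 2. Preliminaries

Every term of a representation has the form $u_{\langle a,b|\Gamma\rangle}$ with $a\in A$, $b\in B$ and $C\subseteq\Gamma\subseteq ABC$ ([6, Section 2], [7, Section 5]). We may therefore take $C=\emptyset$.

For $S\subseteq A$ and $T\subseteq B$, identify $\delta_{ST}$ with $\delta_S\otimes\delta_T$. For $a\notin S$ put $[a|S]=\delta_{aS}-\delta_S$. Then
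$$u_{\langle a,b|ST\rangle}=[a|S]\otimes[b|T],\qquad u_{\langle A,B|\emptyset\rangle}=(\delta_A-\delta_\emptyset)\otimes(\delta_B-\delta_\emptyset).$$
A move replaces $[a|S]+[a'|aS]$ by $[a'|S]+[a|a'S]$ in one factor and keeps the other factor fixed.

A sum of vectors $[a|S]$ with value $\delta_A-\delta_\emptyset$ is an integral unit flow in the Hasse diagram of the subsets of $A$. It therefore consists of the edges of one maximal chain. We call this the *chain property*.

**Lemma 1.** *Let $\theta$ be a representation.*

*(i) For each $(a,b)\in A\times B$ there is exactly one term $[a|S_{ab}]\otimes[b|T_{ab}]$. There are linear orders $<_b$ on $A$ and $<_a$ on $B$ such that $S_{ab}=\{a':a'<_ba\}$ and $T_{ab}=\{b':b'<_ab\}$.*

*(ii) Let $D$ be the digraph on $A\times B$ with arcs $(a',b)\to(a,b)$ for $a'<_ba$ and $(a,b')\to(a,b)$ for $b'<_ab$. Every nonempty product $A'\times B'$ induces a subgraph with exactly one source.*

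*(iii) $D$ is acyclic.*

*Proof.* (i) Take the inner product of the second factor with the function $T\mapsto1_{\{b\in T\}}$. Only the terms with second factor $[b|\cdot]$ survive, and the chain property applies. Argue symmetrically for $a$.

(ii) Use the function $1_{\{S\cap A'\ne\emptyset\}}1_{\{T\cap B'\neq\emptyset\}}$. Its inner product with $u_{\langle A,B|\emptyset\rangle}$ is $1$. Its inner product with the term of $(a,b)$ is $1$ if $(a,b)$ is a source of $A'\times B'$, and $0$ otherwise.

(iii) This follows from (ii) and [4], but we include a proof. It suffices to find a source in every nonempty set $J\subseteq A\times B$ that no arc leaves, since we can then delete sources one at a time.

The sets $J_b=\{a:(a,b)\in J\}$ are nested, because otherwise some $2\times2$ product would have two sources outside $J$. List the nonempty ones as $J_{b_1}\supseteq\dots\supseteq J_{b_k}$. Let $v_i$ be the source of $R_i=J_{b_i}\times\{b_1,\dots,b_i\}$.

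Call $(a,b)\in J$ *initial* if $a$ is the $<_b$-least element of $J_b$. Then $v_1$ is initial. Take the largest $i$ for which $v_i=(a,b)$ is initial, and suppose that $i<k$ and $a\in J_{b_{i+1}}$. Since $v_{i+1}$ is not initial, its second coordinate is not $b_{i+1}$. So $v_i$ and $v_{i+1}$ are distinct sources of $R_i\cap R_{i+1}$, contradicting (ii). Hence $\{b':(a,b')\in J\}=\{b_1,\dots,b_i\}$, and $v_i$ is a source of $J$. ∎

A move transposes two adjacent elements in one of these $m+n$ orders and leaves the other orders unchanged.

**Definition 1.** An *arrangement* consists of increasing bijections $f_a:\mathbb R\to\mathbb R$ for $a\in A$ and decreasing bijections $g_b:\mathbb R\to\mathbb R$ for $b\in B$, all piecewise linear with finitely many pieces. Their graphs are the *red* and *blue curves*, respectively. A common point of two curves is a *node*, called red, blue or *mixed* according to the two colours. The arrangement is *generic* if it has finitely many nodes and no point lies on three curves.

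The curves $f_a$ and $g_b$ meet in exactly one point $p_{ab}$. For $p=(x,y)$ put
$$S(p)=\{a:f_a(x)>y\},\qquad T(p)=\{b:g_b(x)<y\}.$$
If no mixed node of an arrangement $\mathcal A$ lies on a third curve, define the formal sum
$$\theta(\mathcal A)=\sum_{a,b}\,[a|S(p_{ab})]\otimes[b|T(p_{ab})].$$
We have $a'\in S(p_{ab})$ exactly when $p_{a'b}$ lies to the left of $p_{ab}$, and similarly for $T(p_{ab})$. So $\theta(\mathcal A)$ records the left-to-right order of the mixed nodes on each curve, and it is unchanged by small perturbations of the curves. The reflection $y\mapsto-y$ exchanges the roles of the two colours.

## 3. Main results

**Proposition 1.** *The representations of $u_{\langle A,B|\emptyset\rangle}$ are exactly the sums $\theta(\mathcal A)$ of generic arrangements $\mathcal A$.*

The next theorem measures how badly $\sigma$-decomposability can fail.

**Theorem 2.** *Let $m=n\ge2$. There is a representation that shares at most $4n-4$ of its $n^2$ terms with each $\sigma$-decomposable representation. On the other hand, every representation shares at least $2n$ terms with some $\sigma$-decomposable representation.*

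Rift elimination may rewrite terms on which the two given representations already agree. This can always be avoided.

**Theorem 3.** *Let $X$ be a set of elementary imsets. Any two representations of $u_{\langle A,B|C\rangle}$ that contain $X$ are joined by moves involving no member of $X$.*

Equivalently, if $u_{\langle A,B|C\rangle}=v+v'$ and both $v$ and $v'$ are sums of elementary imsets, then moves connect all the ways of writing $v$ as such a sum.

For $d$ nonempty sets $A_1,\dots,A_d$, consider the representations of $\bigotimes_i(\delta_{A_i}-\delta_\emptyset)$ as a sum of terms $\bigotimes_i[a_i|S_i]$. A move again acts in one factor and keeps all the others fixed.

**Corollary 1.** *For $d=3$, and sets of any sizes, moves connect all representations.*

A known cube tiling shows that this fails for $d=8$ (Example 4). For sets of arbitrary size we leave $4\le d\le7$ open.

We now sketch the upper bound in Theorem 1. Moving a red curve costs at most one move for each mixed or blue node that it passes. Straightening all red curves is therefore cheap enough if each blue curve carries only $O(n)$ blue nodes.

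To reach this situation, we cover the blue nodes by rectangles placed on the two sides of the median of the red curves, and we simplify each rectangle recursively. Each rectangle meets at most half of the red curves, so the costs of the recursion decrease geometrically. Along any one blue curve, the numbers of blue curves in the rectangles also decrease geometrically, which leaves $O(n)$ blue nodes on it. At every stage the more numerous colour plays the role of red.

## 4. Examples and lower bounds

**Example 1 (opposite orders).** The tensor product of a maximal chain in $A$ and a maximal chain in $B$ is a representation. Reversing both chains reverses all $m+n$ orders, so it takes at least
$$n\binom m2+m\binom n2=\tfrac12mn(m+n-2)$$
moves. This proves the lower bound in Theorem 1.

**Example 2 (alternating orders).** Let $A=\{a_0,\dots,a_{m-1}\}$ and fix a linear order of $B$. Split $A$ into singletons. In the part belonging to $a_i$, split $B$ along the fixed order if $i$ is even and along its reverse if $i$ is odd. Call the result $\theta$ when $A$ is split in the order $a_0,a_1,\dots,a_{m-1}$, and $\theta'$ when it is split in the order $a_1,\dots,a_{m-1},a_0$.

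For $n\ge2$ the representation $\theta$ has $m-1$ parallel rifts in the sense of [6]. The procedure of [6] removes the $i$-th rift by reversing the first $i$ of the orders $<_a$. It therefore uses at least $\binom m2\binom n2$ moves.

**Proposition 2.** *The orders of $\theta$ and $\theta'$ disagree on only $(m-1)n$ pairs, but the distance between $\theta$ and $\theta'$ is at least $\lfloor\frac{m-1}2\rfloor\binom n2$.*

*Proof.* The first assertion is immediate. Fix a path from $\theta$ to $\theta'$ and a pair $\{b,b'\}\subseteq B$. The *sign* of $a$ is the relative order of $b$ and $b'$ in $<_a$.

If $a$ and $a'$ have opposite signs, then $<_b$ and $<_{b'}$ agree on $\{a,a'\}$, by Lemma 1(ii) for $\{a,a'\}\times\{b,b'\}$. Since a move changes only one order, it can transpose $a$ and $a'$ in $<_b$ only when their signs are equal.

For $1\le j\le\lfloor\frac{m-1}2\rfloor$, call the pair $\{a_{2j-1},a_{2j}\}$ *quiet* if neither member ever changes sign. Listed by index, the members of the quiet pairs have alternating signs, so they keep their order in $<_b$ throughout.

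The element $a_0$ must pass both members of each quiet pair. It therefore changes sign at some moment when it lies between them, and these moments are different for different quiet pairs. Each pair that is not quiet supplies a sign change of its own. So at least $\lfloor\frac{m-1}2\rfloor$ moves transpose $b$ and $b'$. Now sum over all $\{b,b'\}$. ∎

**Example 3 (the checkerboard).** Let $m=n$. We interlace two odd–even transposition networks. Start with any orderings $\alpha_1$ of $A$ and $\beta_1$ of $B$. For $1\le s,t\le n-1$:

- obtain $\alpha_{t+1}$ from $\alpha_t$ by exchanging positions $s,s+1$ for all $s$ with $s+t$ even;
- obtain $\beta_{s+1}$ from $\beta_s$ by exchanging positions $t,t+1$ for all $t$ with $s+t$ odd.

Let $A(s,t)$ be the set of the first $s$ entries of $\alpha_t$, and let $B(s,t)$ be the set of the first $t$ entries of $\beta_s$. To each *cell* $(s,t)\in\{1,\dots,n\}^2$ assign the term
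$$(\delta_{A(s,t)}-\delta_{A(s-1,t)})\otimes(\delta_{B(s,t)}-\delta_{B(s,t-1)}).$$

Add these terms and collect the vectors $\delta_S\otimes\delta_T$ with $|S|=s$ and $|T|=t$. For $0<s,t<n$ we get
$$(\delta_{A(s,t)}-\delta_{A(s,t+1)})\otimes(\delta_{B(s,t)}-\delta_{B(s+1,t)}).$$
The first factor vanishes if $s+t$ is odd, and the second vanishes if $s+t$ is even. On the boundary the contributions cancel in pairs, except at the four corners, which give $u_{\langle A,B|\emptyset\rangle}$.

So the checkerboard is a representation. For $n=3$ it is the $\sigma$-indecomposable example of [6]. We show in Section 5 that it satisfies the bound $4n-4$ of Theorem 2.

**Example 4 (eight sets).** This example is a translation of a known result. For a two-element set $\{a,a'\}$ put $e_0=[a|\emptyset]$, $e_1=[a'|\emptyset]$, $e_2=[a'|a]$ and $e_3=[a|a']$. Up to a scalar, their only linear relation is $e_0+e_2=e_1+e_3$. The same holds for the indicator functions of the sets $\{j,j+1\}\subseteq\mathbb Z/4\mathbb Z$.

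When all $|A_i|=2$, the representations are therefore the tilings of $(\mathbb Z/4\mathbb Z)^d$ by cubes of side two, and a move requires two cubes with a common facet. Mackey's counterexample to Keller's conjecture [9] is such a tiling for $d=8$ in which no two cubes share a facet. No move applies to it. For two-element sets and $d\le6$, connectivity is known; see [8] and the references there.

## 5. Proofs

We begin with the cost of changing one curve.

**Lemma 2.** *Let the generic arrangements $\mathcal A$ and $\mathcal A'$ differ only in the red curve of $a$, which is $f$ in $\mathcal A$ and $f'$ in $\mathcal A'$. Suppose that $k$ mixed or blue nodes of the other curves lie strictly between $f$ and $f'$. Then at most $k$ moves lead from $\theta(\mathcal A)$ to $\theta(\mathcal A')$. These moves do not involve the term of a mixed node that lies on both $f$ and $f'$, or strictly on the same side of both. The same holds with the colours exchanged.*

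*Proof.* Consider the curves $f^\lambda=(1-\lambda)f+\lambda f'$ for $0\le\lambda\le1$. A term can change only when its node lies on a third curve. This happens only when $f^\lambda$ passes through one of the $k$ nodes, and each such node $q$ is passed for exactly one value of $\lambda$. Compute $S=S(q)$ and $T=T(q)$ at that value.

If $q=p_{a'b}$, then just before and just after the passage the terms of $(a,b)$ and $(a',b)$ form one of the sums
$$([a|S]+[a'|aS])\otimes[b|T],\qquad([a'|S]+[a|a'S])\otimes[b|T].$$
If $q$ is a node of $g_b$ and $g_{b'}$, then the terms of $(a,b)$ and $(a,b')$ form one of the sums
$$[a|S]\otimes([b|T]+[b'|bT]),\qquad[a|S]\otimes([b'|T]+[b|b'T]).$$
In either case the change is at most one move.

Nodes passed simultaneously involve disjoint pairs of terms, because $f^\lambda$ meets each blue curve only once. Their moves can thus be made in succession. Finally, a mixed node of the kind described in the statement stays fixed and never lies on a third curve. ∎

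**Proof of Proposition 1.** Let $\theta$ be a representation with digraph $D$. The linear map $\delta_S\mapsto-\delta_{A\setminus S}$ fixes $\delta_A-\delta_\emptyset$ and sends $[a|S]$ to $[a|A\setminus aS]$. Applying it to the first factor gives a representation with all orders $<_b$ reversed and all orders $<_a$ unchanged. Let $D'$ be its digraph.

By Lemma 1(iii) there are injections $x,y:A\times B\to(\frac13,\frac23)$ that increase along the arcs of $D$ and $D'$, respectively. Put $p_{ab}=(x(a,b),y(a,b))$. For fixed $a$ these points form an increasing sequence, and for fixed $b$ they form a decreasing sequence.

Draw $f_a$ through $(0,\frac14)$, the points $p_{ab}$ with $b\in B$, and $(1,\frac34)$. Draw $g_b$ through $(0,\frac34)$, the points $p_{ab}$ with $a\in A$, and $(1,\frac14)$. Extend all curves linearly. The mixed nodes then occur in the orders prescribed by $\theta$.

Translate the curves vertically by small amounts, one at a time, avoiding finitely many values each time. This gives a generic arrangement $\mathcal A$ with $\theta(\mathcal A)=\theta$ and with no node on the boundary of $[0,1]^2$. It also satisfies
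$$0<f_a(0)<\tfrac12<f_a(1)<1,\qquad 0<g_b(1)<\tfrac12<g_b(0)<1.\tag{2}$$

Conversely, let $\mathcal A'$ be any generic arrangement. After a suitable vertical translation of all of $\mathcal A'$, the curves of $\mathcal A$ and $\mathcal A'$ together form a generic family. Replace the curves of $\mathcal A$ by those of $\mathcal A'$ one at a time. By Lemma 2, $\theta(\mathcal A')$ arises from $\theta$ by moves, so it is a representation. ∎

We next prepare the proof of Theorem 1. Given a generic arrangement, a *box* is a closed axis-parallel rectangle with no node on its boundary. The *curves of a box* $Q$ are those meeting its interior. Each meets $Q$ in a single arc, and the endpoints of these arcs are all distinct.

To *redraw* a curve in $Q$ is to replace its arc by another strictly monotone piecewise linear arc with the same endpoints, keeping the arrangement generic. The *cost* of doing so is the number $k$ in Lemma 2. Redrawing changes nothing outside the interior of $Q$, so it preserves the set of pairs $(a,b)$ with $p_{ab}\in Q$.

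In the next three lemmas, $Q$ is a box with $r$ red curves, $h$ blue curves and $M$ mixed nodes.

**Lemma 3.** *Suppose that each blue curve carries at most $c$ blue nodes in $Q$. At total cost at most $M(r+c/2)$, the red curves can be redrawn in $Q$ so that any two of them have at most one node in $Q$.*

*Proof.* Any two chords of the red arcs are either disjoint or have different slopes. Replace the arcs in turn by two-segment arcs whose middle vertices are close to the midpoints of the chords. If they are close enough, any two new arcs meet at most once. Choosing each middle vertex outside finitely many lines keeps the arrangement generic.

Let $M_b$ be the number of mixed nodes on $g_b$ in $Q$, so that $M_b\le r$ and $\sum_bM_b=M$. If $f_a$ passes a node on $g_b$ while it is redrawn, then $f_a-g_b$ changes sign between the endpoints of the arc of $f_a$. Hence $p_{ab}\in Q$.

It follows that at most $\sum_bM_b^2\le Mr$ mixed nodes are passed in all. A blue node of $g_b$ and $g_{b'}$ is passed at most $\min(M_b,M_{b'})\le\frac12(M_b+M_{b'})$ times. The blue nodes therefore contribute at most $cM/2$. ∎

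**Lemma 4.** *Let $r,h\ge1$. There are boxes $Q_i\subseteq Q$ with disjoint interiors that together contain all blue nodes of $Q$ and have the following properties. Each $Q_i$ has at most $r/2$ red curves. If $h_i$ is the number of blue curves of $Q_i$, then every blue curve $g$ satisfies*
$$\sum_{i:\ g\text{ is a curve of }Q_i}(h_i-1)\le4(h-1).$$

*Proof.* Let $\rho(x)$ be the $\lceil r/2\rceil$-th smallest of the values at $x$ of the red curves of $Q$. Then $\rho$ is an increasing bijection of $\mathbb R$. Its graph is contained in the union of the red curves, so it contains no blue node.

Keep $r$ and $\rho$ fixed. We prove the assertion for every box $Q'\subseteq Q$ with $k\ge1$ blue curves, with $4(k-1)$ on the right-hand side, by induction on $k$. For $k=1$ take the empty family.

For $k\ge2$, the blue curves of $Q'$ meet the graph of $\rho$ in $k$ distinct points. Choose a point $q$ on this graph with $\lceil k/2\rceil$ of these points on its left and $\lfloor k/2\rfloor$ on its right. Choose it so that the horizontal and vertical lines through $q$ contain no node. These lines cut $Q'$ into at most four boxes, one for each quadrant at $q$. The point $q$ need not lie in $Q'$.

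A red curve of the north-west box passes strictly above $q$, and a red curve of the south-east box passes strictly below $q$. Each of these two boxes therefore has at most $r/2$ red curves. Put them into the family.

A blue curve of the south-west box meets $\rho$ to the left of $q$, and a blue curve of the north-east box meets $\rho$ to the right of $q$. So these two boxes have no blue curve in common, and each has at most $\lceil k/2\rceil$ blue curves. Apply the induction hypothesis to each of them that has a blue curve. For any one blue curve, the resulting sum is at most
$$2(k-1)+4(\lceil k/2\rceil-1)\le4(k-1).\qquad∎$$

Call an arrangement *tight in $Q$* if any two curves of the same colour have at most one node in $Q$.

**Lemma 5.** *A generic arrangement can be made tight in $Q$ by redrawings in $Q$ of total cost at most $9M(r+h)$.*

*Proof.* We use induction on $r+h$. By symmetry assume $r\ge h$. If $h=0$, then $M=0$ and Lemma 3 suffices.

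Otherwise take the boxes $Q_i$ of Lemma 4 and make the arrangement tight in each of them. Their interiors are disjoint, so these operations do not interfere. By induction they cost at most $9M(r/2+h)$ in total.

All blue nodes of $Q$ still lie in the boxes $Q_i$. Each blue curve therefore now carries at most $4h$ blue nodes in $Q$. Apply Lemma 3 at cost at most $M(r+2h)$.

Each red curve now carries at most $r$ red nodes in $Q$. Apply Lemma 3 with the colours exchanged, at cost at most $M(h+r/2)$. The result is tight in $Q$. Since $h\le r$, the total cost is at most
$$M(6r+12h)\le9M(r+h).\qquad∎$$

**Proof of Theorem 1.** The lower bound is Example 1. For the upper bound, realize two given representations by generic arrangements satisfying (2), with $[0,1]^2$ as a box. By Lemma 5, at most $18mn(m+n)$ moves in total make both arrangements tight in this box. Call the results $\mathcal A$ and $\mathcal A'$. Translate $\mathcal A'$ vertically by a small amount, so that all the curves together form a generic family.

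Replace the red curves of $\mathcal A$ by those of $\mathcal A'$ one at a time, and then do the same for the blue curves. Condition (2) is preserved by linear interpolation, so mixed nodes stay in $[0,1]^2$. Every node counted by Lemma 2 thus lies in this square.

Each red curve passes at most $mn+\binom n2$ such nodes, and each blue curve passes at most $mn+\binom m2$. This stage costs at most $\frac32mn(m+n)$, so the total is less than $20mn(m+n)$. ∎

We turn to the checkerboard of Example 3. For a cell $(s,t)$ write $\xi=s+t$ and $\eta=s-t$, and use primes for a second cell.

**Lemma 6.** *(i) If $A(s,t)\subseteq A(s'-1,t')$, then $\xi\le\xi'$ and $\eta\le\eta'$. Moreover, $\xi=\xi'$ forces $\xi$ to be even, and $\eta=\eta'$ forces $\eta$ to be odd.*

*(ii) If $B(s,t)\subseteq B(s',t'-1)$, then $\xi\le\xi'$ and $\eta\ge\eta'$. Moreover, $\xi=\xi'$ forces $\xi$ to be odd, and $\eta=\eta'$ forces $\eta$ to be even.*

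*Proof.* (i) Comparing cardinalities gives $s<s'$. Suppose first that $\Delta=t'-t\ge0$. Then $\xi<\xi'$.

Let $\phi:\mathbb Z\to\{1,\dots,n\}$ have period $2n$ and satisfy $\phi(j)=\phi(1-j)=j$ for $1\le j\le n$. By the definition of the network, if $j\equiv t\pmod2$, then the entry at position $\phi(j)$ of $\alpha_t$ is at position $\phi(j+1)$ of $\alpha_{t+1}$. So the positions of the elements of $A(s,t)$ in $\alpha_{t'}$ are the numbers $\phi(j+\Delta)$ with
$$1-s\le j\le s,\qquad j\equiv t\pmod 2.$$

The numbers $j+\Delta$ form an arithmetic progression with difference two. Its least term is at most $2-s+\Delta\le n$. By hypothesis all the positions are at most $s'-1<n$, so no term equals $n$ or $n+1$. Hence all terms are less than $n$.

Let $j_0\in\{s-1,s\}$ be the largest value of $j$. Then
$$j_0+\Delta\le\phi(j_0+\Delta)\le s'-1.$$
This gives $\eta'\ge j_0+1-t\ge\eta$. Equality requires $j_0=s-1$, which means that $\eta$ is odd.

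If $t'<t$, then $\eta<\eta'$. Running the network backwards replaces the condition $j\equiv t$ by $j\equiv t+1$. The same argument then gives $\xi\le\xi'$, with equality only if $\xi$ is even.

(ii) Exchange the roles of $s$ and $t$, and exchange the two parities. ∎

**Proof of Theorem 2.** Fix a $\sigma$-decomposable representation. Let $X$ be a nonempty set of checkerboard cells whose terms occur in it, and put
$$R(X)=(\max_X\xi-\min_X\xi)+(\max_X\eta-\min_X\eta)\le4n-4.$$
We prove by induction that $|X|\le R(X)$ whenever $|X|\ge2$. For two cells, $R(X)=2\max(|s-s'|,|t-t'|)\ge2$.

For $|X|\ge3$, follow the recursive splitting until it first separates the terms of $X$ into nonempty parts $X_1$ and $X_2$. If this step splits $A$, then (1) shows that the hypothesis of Lemma 6(i) holds for every cell of $X_1$ and every cell of $X_2$. If it splits $B$, the hypothesis of Lemma 6(ii) holds instead.

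In each of the coordinates $\xi$ and $\eta$, the ranges of $X_1$ and $X_2$ therefore have at most an endpoint in common. Hence
$$R(X)\ge R(X_1)+R(X_2).$$
By Lemma 6, equality requires a common endpoint in both coordinates, and these two endpoints have opposite parities. Since $\xi\equiv\eta\pmod2$ for every cell, the inequality is strict when one part is a singleton. The induction follows in all cases, and this proves the first assertion.

For the second assertion, take any representation. Pair the second factor with $1_{\{|T|>0\}}$ and with $1_{\{|T|>1\}}$, and use the chain property. The terms with $|T|=0$ and $|T|=1$ are then, respectively,
$$(\delta_{S_s}-\delta_{S_{s-1}})\otimes[b_s|\emptyset],\qquad(\delta_{S'_s}-\delta_{S'_{s-1}})\otimes[b'_s|c_s]\qquad(1\le s\le n),$$
for two maximal chains $(S_s)$ and $(S'_s)$ in $A$. Since $n\ge2$, the coefficient of $\delta_b$ in the second factor vanishes for each $b\in B$. Thus
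$$\sum_{s:\,b_s=b}(\delta_{S_s}-\delta_{S_{s-1}})=\sum_{s:\,c_s=b}(\delta_{S'_s}-\delta_{S'_{s-1}}).$$
Pairing with $1_{\{|S|\ge s\}}$ gives $c_s=b_s$. If $b_s\ne b_{s+1}$, comparing the sets of size $s$ gives $S_s=S'_s$.

Split $A$ at all these common sets. In each resulting part $b_s$ has a constant value $b$, and we split $B$ there into $b$ and $B\setminus b$. Split the two pieces into singletons of $A$ along $(S_s)$ and $(S'_s)$, respectively. Finally, split each remaining copy of $B\setminus b$ into singletons, beginning with the appropriate $b'_s$. The result is $\sigma$-decomposable and contains all $2n$ terms listed above. ∎

**Proof of Theorem 3.** We may assume that $X$ is contained in a representation. Write its members as $e=[a_e|S_e]\otimes[b_e|T_e]$. A *placement* $p$ assigns a point $p_e=(x_e,y_e)$ to each $e\in X$.

An arrangement *fits* $p$ if, for each $e$, the curves through $p_e$ are exactly $f_{a_e}$ and $g_{b_e}$, and moreover $S(p_e)=S_e$ and $T(p_e)=T_e$. This is a separate condition on each curve: it must pass through, strictly above, or strictly below each $p_e$, as prescribed.

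Call $p$ *admissible* if, for all distinct $e,e'\in X$,
$$\begin{aligned}a_eS_e\not\subseteq S_{e'}\ &\Longrightarrow\ x_{e'}<x_e\ \text{ or }\ y_{e'}>y_e,\\ b_eT_e\not\subseteq T_{e'}\ &\Longrightarrow\ x_{e'}<x_e\ \text{ or }\ y_{e'}<y_e.\end{aligned}\tag{3}$$

*Step 1: the admissible placements form an open convex set.* The inclusions $a_eS_e\subseteq S_{e'}$ and $a_{e'}S_{e'}\subseteq S_e$ cannot both hold. So (3), applied to $(e,e')$ and $(e',e)$, excludes $p_{e'}-p_e$ from at least one of the closed south-east and north-west quadrants. Likewise it excludes at least one of the closed north-east and south-west quadrants. The permitted region is therefore an open half-plane, an open quadrant, or empty. All of these are convex.

*Step 2: some arrangement fits $p$ if and only if $p$ is admissible.* In a fitting arrangement the points $p_e$ are distinct. If $c\in a_eS_e\setminus S_{e'}$, then $f_c(x_e)\ge y_e$ and $f_c(x_{e'})\le y_{e'}$. Strict monotonicity gives the first line of (3). The second line follows by reflection.

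Conversely, let $p$ be admissible and let $c\in A$. Put
$$L=\{e:c\in a_eS_e\},\qquad U=\{e:c\notin S_e\}.$$
If $L=\emptyset$, let $f_c$ be an increasing line below all the points. Otherwise, for small $\varepsilon>0$, put $\psi(z)=\min(\varepsilon z,z/\varepsilon)$ and
$$f_c(x)=\max_{e\in L}\big(y_e+\varepsilon1_{\{e\notin U\}}+\psi(x-x_e)\big).$$
Let $e\in L$ and $e'\in U$ be distinct. By (3), the expression indexed by $e$ is less than $y_{e'}$ at $x=x_{e'}$ once $\varepsilon$ is small enough. Hence $f_c$ passes through the points of $L\cap U$, strictly above those of $L\setminus U$, and strictly below those of $U\setminus L$, as required. The blue curves are obtained by reflection.

*Step 3: fitting arrangements can be made generic.* Subdivide a fitting curve so that its prescribed points are vertices, no two of them are consecutive, and none is the first or last vertex. Move the other vertices vertically by small generic amounts, translating the two unbounded pieces with the end vertices.

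The curve still fits. It now meets any given finite family of piecewise linear curves in finitely many points, and it avoids any given finite set of points other than its prescribed ones. Each prescribed point lies on only one other curve of a fitting arrangement. Perturbing the curves in turn therefore makes the arrangement generic.

*Step 4: conclusion.* Let $G_X$ be the graph whose vertices are the representations containing $X$ and whose edges are the moves involving no member of $X$. For admissible $p$, let $\mathcal F_p$ be the set of all $\theta(\mathcal A)$ with $\mathcal A$ generic and fitting $p$. By Steps 2 and 3 and Proposition 1, this is a nonempty set of vertices of $G_X$.

Given two generic arrangements fitting $p$, replace the curves of the first by those of the second one at a time. Perturb each new curve as in Step 3, so that all intermediate arrangements are generic. Small perturbations do not change the final representation. By Lemma 2 no member of $X$ is touched. Thus $\mathcal F_p$ lies in a single component $K(p)$ of $G_X$.

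Now let $p'$ be close to $p$. In a generic arrangement fitting $p$, regard the points $p_e$ as vertices, move them to the points $p'_e$, and apply Step 3. We get an arrangement that fits $p'$ and gives the same representation. Hence $K(p)$ is locally constant, and by Step 1 it is constant. By Proposition 1 and Step 2, every vertex of $G_X$ belongs to some $\mathcal F_p$. So $G_X$ is connected. ∎

**Proof of Corollary 1.** The argument adapts the reduction in dimension used for cube tilings in [8]. Write $A=A_1$, and write a representation as
$$\sum_{c,S}[c|S]\otimes\theta_{c,S},$$
where $\theta_{c,S}$ is a formal sum of elementary imsets on $A_2A_3$ with value $v_{c,S}$. For $\emptyset\ne S\ne A$, the coefficient of $\delta_S$ in the first factor gives
$$\sum_{c\in S}v_{c,S\setminus c}=\sum_{c\notin S}v_{c,S}.\tag{4}$$

A nonempty sum of these elementary imsets is nonzero, as pairing with the function $|S_2||S_3|$ shows. Fix $a\in A$. Repeated use of (4) gives
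$$\theta_{c,S}\neq0,\ a\notin cS\quad\Longrightarrow\quad\theta_{a,S'}\ne0\ \text{ for some }S'\supseteq cS.\tag{5}$$
Pairing the first factor with $1_{\{a\in S\}}$ shows that $\sum_S\theta_{a,S}$ is a representation of $u_{\langle A_2,A_3|\emptyset\rangle}$.

Take a largest set $S$ with $\theta_{a,S}\ne0$, and suppose that $S\ne\emptyset$. By (4) and (5),
$$v_{a,S}=\sum_{c\in S}v_{c,S\setminus c}.$$
Apply Theorem 3, holding fixed the terms of $\theta_{a,S'}$ for all $S'\ne S$. It gives moves in the last two factors that turn $\theta_{a,S}$ into $\sum_{c\in S}\theta_{c,S\setminus c}$. Then, for each $c\in S$ and each term $v$ of $\theta_{c,S\setminus c}$, make the move
$$([c|S\setminus c]+[a|S])\otimes v\ \longrightarrow\ ([a|S\setminus c]+[c|aS\setminus c])\otimes v.$$

These moves decrease the sum of $|S'|$ over all terms with first factor $[a|S']$. After finitely many rounds, $\theta_{a,S}\ne0$ only for $S=\emptyset$. By (5), every other term then has $a$ in the conditioning set of its first factor. Apart from this common conditioning element, the other terms form a representation for $A\setminus a,A_2,A_3$.

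By Theorem 1, moves bring $\theta_{a,\emptyset}$ to a fixed representation. Induction on $|A|$ does the same for the remaining terms. Every representation is therefore joined to the same one. ∎
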